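# A SHORT PROOF OF THE ERROR EXPANSIONS FOR THE BIRNBAUM–SAUNDERS AND WEIBULL KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Mombeni, Mansouri and Akhoond derived the bias, variance, mean integrated square error (MISE) and optimal smoothing parameter of two asymmetric kernel estimators of a distribution function $F$ on the half-line. We prove these results for both kernels at once, from one Taylor lemma and an exact formula for the MISE. The pointwise expansions require $F$ to be twice continuously differentiable. The integrated ones also require a finite mean and square integrability of $xf(x)$ and $x^2f'(x)$, where $f=F'$. Three remainder orders in the original article do not hold under its assumptions alone. We give counterexamples, and we prove those orders under additional regularity conditions.

**Keywords:**

- *cumulative distribution function; asymmetric kernels; mean integrated square error; smoothing parameter.*

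**AMS Subject Classification:**

- 62G05, 62G20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$ with distribution function $F$ and density $f$. Kernel smoothing of the empirical distribution function goes back to Nadaraya [10], among others, and its square error was analysed by Azzalini [1] and Jones [7]. Symmetric kernels can behave badly at an endpoint of the support. Tenreiro [13] addressed this with boundary kernels, while Chen [4] used asymmetric kernels for the corresponding problem in density estimation.

Mombeni, Mansouri and Akhoond [9] studied the estimator

$$\hat F(x)=n^{-1}\sum_{i=1}^n \bar K_{x,b}(X_i),\qquad x>0, \tag{1.1}$$

with the Birnbaum–Saunders (B-S) kernel and the Weibull kernel, given respectively by

$$\bar K_{x,b}(t)=1-\Phi\left(\frac{\sqrt{t/x}-\sqrt{x/t}}{\sqrt b}\right),\qquad \bar K_{x,b}(t)=\exp\left\{-\left(\frac{t\,\Gamma(1+b)}{x}\right)^{1/b}\right\}. \tag{1.2}$$

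Their main result is the expansion of the bias, the variance and the MISE, with the resulting optimal $b$ [9, Lemmas 2.1, 2.2, 3.1, 3.2 and Propositions 2.1, 3.1]. They treat the two kernels separately, using infinite Taylor series, moments of the B-S, skewed B-S and skew-normal laws, and expansions of gamma function ratios. They then integrate the pointwise expansions without bounding the integrated remainders. Lafaye de Micheaux and Ouimet [8] treat five further kernels, each with its own proof, and refer to [9] for these two.

In this paper, one argument covers both kernels. Each kernel is the law of $xe^V$, where $V$ is small and does not depend on $x$. The pointwise expansions then follow from the mean and variance of $V$ and the expected maximum of two copies. The same scale structure lets us integrate the variance exactly before expanding anything. No kernel density, skewed law or result of [9] is used.

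Several ingredients are known. Smoothing on the half-line by a scale family appears in Chaubey *et al.* [3] and Geenens [5], and Hoffmann and Jones [6] give a unified treatment of asymmetric kernel *density* estimators. The logarithmic form of the B-S law is that of Rieck and Nedelman [11]. Two independent kernel variables are used to express the variance in [8] and in Chacón *et al.* [2], where exact MISE formulas for ordinary kernels can also be found. The use of characteristic functions to show that an optimal bandwidth tends to zero follows Tenreiro [12] and [2]. Our contribution is to combine these ideas into a short and complete proof for (1.2).

The result of [9] needs one correction. Its bias remainders $O(b^2)$ and $O(b^3)$, and the remainder $O(n^{-5/3})$ in its optimal MISE, are false under the assumptions stated there. Under those assumptions we prove the expansions with these three remainders replaced by $o(b)$, $o(b^2)$ and $o(n^{-4/3})$. The same proof gives the printed orders under additional regularity. Section 2 contains the whole proof. Section 3 gives the counterexamples and is not used in the proof. Section 4 concludes.

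We write $\bar F=1-F$, and $\|\cdot\|$ for the norm of $L^2=L^2(0,\infty)$. Our assumptions are the following.

**Assumption 1.** $F$ is twice continuously differentiable on $(0,\infty)$.

**Assumption 2.** The smoothing parameter $b>0$ tends to zero.

**Assumption 3.** The functions $xf(x)$ and $x^2f'(x)$ belong to $L^2$, and $\mu=\int_0^\infty xf(x)\,dx<\infty$.

In [9], $f$ and $f'$ are also assumed bounded, which we need only in Section 2.3. The condition $\mu<\infty$ is not listed there, but $\mu$ occurs in the MISE formulas of [9], which have no meaning otherwise.

## 2. DISTRIBUTION FUNCTION ESTIMATION USING THE B-S AND WEIBULL KERNELS

### 2.1. The two kernels on the logarithmic scale

Let $W$ be standard exponential and let $\gamma$ be Euler's constant. Define $h$, $\xi$ and $V$ by Table 1. Then both formulas in (1.2) read

$$\bar K_{x,b}(t)=P(xe^V>t). \tag{2.1}$$

Let $(\xi',V')$ be an independent copy of $(\xi,V)$, both independent of $X$, and put $M=\max(V,V')$.

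**Table 1:** The two kernels and their constants.

| Kernel | $h$ | $\xi$ | $V$ | $m$ | $\sigma^2=E\xi^2$ | $\kappa=E\max(\xi,\xi')$ |
|---|---|---|---|---|---|---|
| B-S | $\sqrt b$ | $N(0,1)$ | $2\operatorname{arsinh}(h\xi/2)$ | $0$ | $1$ | $\pi^{-1/2}$ |
| Weibull | $b$ | $\ln W+\gamma$ | $h\ln W-\ln\Gamma(1+h)$ | $-\pi^2/12$ | $\pi^2/6$ | $\ln 2$ |

In both cases $E\xi=0$ and $Ee^{|\xi|/2}<\infty$, and for $0<h\le1$,

$$|V|\le Ch(1+|\xi|),\qquad |V-h\xi-mh^2|\le Ch^3(1+|\xi|^3). \tag{2.2}$$

For the B-S kernel, this holds because $y-2\operatorname{arsinh}(y/2)$ lies between $0$ and $\min(y,y^3/24)$ for $y\ge0$. Here $\kappa=E|\xi-\xi'|/2=\pi^{-1/2}$.

For the Weibull kernel, it follows from $\ln\Gamma(1+h)=-\gamma h+\pi^2h^2/12+O(h^3)$. As $\Gamma(1+h)=EW^h$, this expansion also gives $E\xi$ and $\sigma^2$. The minimum of two copies of $W$ has the law of $W/2$, so $\kappa=-E\min(\xi,\xi')=\ln2$.

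Taking expectations in (2.2), we get

$$EV=mh^2+O(h^3),\qquad EV^2=\sigma^2h^2+O(h^3),\qquad EM=\kappa h+O(h^2). \tag{2.3}$$

**Lemma 2.1.** *Let $g$ be a $C^2$ map from $\mathbb R$ into $\mathbb R$ or $L^2$, with norm $|g(v)|\le Ce^{c|v|}$ for some $C,c>0$. As $h\to0$,*

$$Eg(V)=g(0)+h^2\left\{mg'(0)+\tfrac12\sigma^2g''(0)\right\}+o(h^2), \tag{2.4}$$

$$Eg(M)=g(0)+\kappa h\,g'(0)+O(h^2). \tag{2.5}$$

*The remainder in (2.4) is $O(h^3)$ if $g$ is $C^3$. For the B-S kernel it is $O(h^4)$ if $g$ is $C^4$.*

**Proof:** If $g$ is $C^k$, write

$$g(v)=\sum_{j=0}^k \frac{g^{(j)}(0)}{j!}\,v^j+v^k\varepsilon(v),$$

where $\varepsilon(v)\to\varepsilon(0)=0$ as $v\to0$, and $|\varepsilon(v)|\le C'e^{c|v|}$. Let $U$ be $V$ or $M$. By (2.2), $|U|\le hY$ with $Y=C(1+|\xi|+|\xi'|)$, and $Y^ke^{ch_0Y}$ is integrable for small $h_0>0$. Dominated convergence gives $E|U^k\varepsilon(U)|=o(h^k)$.

Now take $k=2$ or $k=3$, and use (2.3) and $EU^j=O(h^j)$. For the last claim take $k=4$: the B-S variable $V$ is symmetric, and $EV^2=h^2+O(h^4)$ by (2.2). $\square$

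### 2.2. Asymptotic properties of the two estimators

Put $B(x)=E\hat F(x)-F(x)$ and $D=x\,d/dx$, so that $DF=xf$ and $D^2F=xf+x^2f'$. Define

$$\beta=mDF+\tfrac12\sigma^2D^2F=\begin{cases}\tfrac12\,(xf+x^2f') & \text{(B-S)},\\[2pt] \tfrac{\pi^2}{12}\,x^2f' & \text{(Weibull)}.\end{cases}$$

**Lemma 2.2.** *Under Assumptions 1 and 2, for each $x>0$,*

$$E\hat F(x)=F(x)+h^2\beta(x)+o(h^2). \tag{2.6}$$

*The remainder is $O(b^2)$ for the B-S kernel if $F$ is $C^4$, and $O(b^3)$ for the Weibull kernel if $F$ is $C^3$.*

**Proof:** By (2.1), $E\hat F(x)=P(X<xe^V)=EF(xe^V)$. Apply Lemma 2.1 to $g(v)=F(xe^v)$, for which $g^{(j)}(0)=D^jF(x)$. $\square$

**Lemma 2.3.** *Under Assumptions 1 and 2, for each $x>0$,*

$$\operatorname{Var}\hat F(x)=n^{-1}F(x)\bar F(x)-n^{-1}\kappa h\,xf(x)+O(n^{-1}h^2). \tag{2.7}$$

**Proof:** The variable $Q=1-\bar K_{x,b}(X)$ equals $P(xe^V\le X\mid X)$, so $Q^2=P(xe^M\le X\mid X)$. Hence

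$$n\operatorname{Var}\hat F(x)=\operatorname{Var}Q=E\bar F(xe^M)-\{\bar F(x)-B(x)\}^2. \tag{2.8}$$

By (2.5), the first term is $\bar F(x)-\kappa h\,xf(x)+O(h^2)$. By (2.6), the second is $\bar F(x)^2+O(h^2)$. $\square$

We turn to $\mathrm{MISE}(h)=E\|\hat F-F\|^2$. Put $\Psi=\int_0^\infty F\bar F\,dx$ and $A=\|\beta\|^2$. Note that $A>0$. Otherwise $xf$ (B-S) or $f$ (Weibull) would be constant, which is impossible for a density on $(0,\infty)$.

**Proposition 2.1.** *Under Assumptions 1–3, uniformly in $n$,*

$$\mathrm{MISE}(h)=n^{-1}\Psi-n^{-1}\kappa\mu h+\|B\|^2+O(n^{-1}h^2),\qquad \|B\|^2=Ah^4+o(h^4). \tag{2.9}$$

*The last remainder is $O(h^5)$ if, in addition, $F$ is $C^3$ and $x^3f''\in L^2$.*

**Proof:** For $u\in L^2$, the map $v\mapsto u(e^v\,\cdot)$ has norm $e^{-v/2}\|u\|$. It is continuous into $L^2$, by the density of continuous functions with compact support. If $u$ is $C^1$ and $Du\in L^2$, the identity

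$$u(xe^v)-u(x)=\int_0^v(Du)(xe^t)\,dt$$

shows that this map has the continuous derivative $(Du)(e^v\,\cdot)$.

Since $\|\bar F\|^2\le\int_0^\infty\bar F\,dx=\mu$, Lemma 2.1 therefore applies to the $L^2$-valued map $g(v)=\bar F(e^v\,\cdot)$. It gives

$$B=g(0)-Eg(V)=h^2\beta+o(h^2)\quad\text{in }L^2,$$

with remainder $O(h^3)$ under the additional conditions. This proves the claims about $\|B\|^2$.

Next, $\int_0^\infty\bar F(xe^v)\,dx=\mu e^{-v}$. Integrating (2.8) gives the exact formula

$$\mathrm{MISE}(h)=\|B\|^2+n^{-1}\left\{\mu\,Ee^{-M}-\|\bar F-B\|^2\right\}. \tag{2.10}$$

Here $Ee^{-M}=1-\kappa h+O(h^2)$ by (2.5), and $\|\bar F-B\|^2=\|\bar F\|^2+O(h^2)$ because $\|B\|=O(h^2)$. Finally, $\mu-\|\bar F\|^2=\Psi$. $\square$

**Proposition 2.2.** *Let Assumptions 1 and 3 hold, and put $h_*=\{\kappa\mu/(4An)\}^{1/3}$. As $n\to\infty$,*

$$\mathrm{MISE}(h_*)=n^{-1}\Psi-\tfrac34(\kappa\mu)^{4/3}(4A)^{-1/3}n^{-4/3}+o(n^{-4/3}). \tag{2.11}$$

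*The remainder is $O(n^{-5/3})$ if, in addition, $F$ is $C^3$ and $x^3f''\in L^2$.*

*Moreover, $h_n/h_*\to1$ whenever $\mathrm{MISE}(h_n)\le\mathrm{MISE}(h_*)+o(n^{-4/3})$. This applies in particular to any minimizers of the MISE over all $h>0$.*

**Proof:** Substitution in (2.9) gives (2.11), with either remainder.

Let $h_n$ be as stated. We first show that $h_n\to0$. Along this sequence, $\|B\|^2\le\mathrm{MISE}(h_n)\to0$. The function $F+B$ is the distribution function of $Xe^{-V}$. It is monotone and $F$ is continuous, so $B\to0$ pointwise. Thus $\ln X-V\to\ln X$ in law.

Dividing characteristic functions, we get $Ee^{itV}\to1$ on some interval $[-\delta,\delta]$. Averaging over this interval gives $E\{\sin(\delta V)/(\delta V)\}\to1$, so $V\to0$ in probability. Since $h\xi=2\sinh(V/2)$ for the B-S kernel and $h(\xi-\xi')=V-V'$ for the Weibull kernel, this forces $h_n\to0$.

We may now use (2.9). With $t_n=h_n/h_*$, the hypothesis becomes

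$$(1+o(1))\,t_n^4-(4+o(1))\,t_n\le-3+o(1).$$

Hence $t_n$ is bounded, and each limit point $t$ satisfies $t^4-4t+3=(t-1)^2(t^2+2t+3)\le0$. So $t_n\to1$. $\square$

**Remark 2.1.** Put $J_1=\|xf+x^2f'\|^2$ and $J_2=\|x^2f'\|^2$. By Table 1, the optimal smoothing parameters are

$$b_{\text{B-S}}=\left\{\frac{\mu}{\pi^{1/2}J_1\,n}\right\}^{2/3},\qquad b_{\text{wbl}}=\left\{\frac{36\,\mu\ln2}{\pi^4J_2\,n}\right\}^{1/3}.$$

The terms subtracted from $n^{-1}\Psi$ in (2.11) are, respectively,

$$\tfrac34\,\pi^{-2/3}\mu^{4/3}J_1^{-1/3}\,n^{-4/3},\qquad \tfrac34\,36^{1/3}\left(\frac{\mu\ln2}{\pi}\right)^{4/3}J_2^{-1/3}\,n^{-4/3},$$

where $\tfrac34\,36^{1/3}=2.4764\ldots$ These are the formulas of [9, Propositions 2.1 and 3.1] and of the displays that follow them.

### 2.3. The two estimators at near boundary points

Let Assumptions 1 and 2 hold, and suppose that $f$ and $f'$ are bounded. For $U=V$ or $U=M$, Lemma 2.1 gives $E(e^U-1)^2=O(h^2)$. By Taylor's formula, uniformly in $x$,

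$$EF(xe^U)=F(x)+xf(x)(Ee^U-1)+O(x^2h^2).$$

We have $Ee^M=1+\kappa h+O(h^2)$ by (2.5). For the Weibull kernel, $Ee^V=1$. For the B-S kernel, $Ee^V=1+b/2$, because $V$ is symmetric and $e^V+e^{-V}=2+b\xi^2$.

It follows from (2.8) that (2.7) holds uniformly in $0<x\le1$, with remainder $O(n^{-1}xh^2)$. At $x=cb$, with $c>0$ fixed, we obtain

$$\begin{aligned}
\text{B-S:}\quad & B(x)=\tfrac12cb^2f(x)+O(b^3), & n\operatorname{Var}\hat F(x)&=F(x)\bar F(x)-c\,\pi^{-1/2}b^{3/2}f(x)+O(b^2);\\
\text{Weibull:}\quad & B(x)=O(b^4), & n\operatorname{Var}\hat F(x)&=F(x)\bar F(x)-c\,(\ln2)\,b^2f(x)+O(b^3).
\end{aligned}$$

These agree with the boundary expansions of [9], with two exceptions. The factor $c$ is missing from [9, (2.18)]. Of [9, (3.15)] we confirm only the order $b^4$: since $Ee^V=1$, the Weibull bias comes entirely from the Taylor remainder, which involves $f'$ rather than $f$.

## 3. THE REMAINDER TERMS

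We now show that the sharper remainders in Lemma 2.2 and Proposition 2.2 cannot be obtained from the assumptions of [9] alone. Call $F$ *admissible* if it satisfies Assumptions 1 and 3 and if $f$ and $f'$ are bounded.

**Proposition 3.1.** *Fix either kernel.*

a) *For some admissible $F$, the remainder in (2.6) at $x=2$ has exact order $h^{5/2}$. This is $b^{5/4}$ for the B-S kernel and $b^{5/2}$ for the Weibull kernel.*

b) *For some admissible $F$, the remainder in (2.11) is not $O(n^{-5/3})$.*

**Proof:** Let $F_0(x)=1-e^{-x}$. Let $\mathcal U$ be the Banach space of $C^2$ functions vanishing outside $[1,3]$, with the $C^2$ norm. For $u\in\mathcal U$ and small $\eta>0$, both $F_0+\eta u$ and $F_0-\eta u$ are admissible. The expressions

$$B_hG=EG(e^V\,\cdot)-G,\qquad \beta G=mDG+\tfrac12\sigma^2D^2G$$

are linear in $G$.

a) Take $u(x)=|\ln(x/2)|^{5/2}$ near $x=2$. Then $u(2)=(\beta u)(2)=0$. By (2.2) and dominated convergence,

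$$h^{-5/2}(B_hu)(2)\to E|\xi|^{5/2}>0.$$

The remainder for $F_0$ is $O(h^3)$, so $F_0+\eta u$ has the stated property.

b) Suppose that the remainder is $O(n^{-5/3})$ for every admissible $F$. Consider the quadratic form

$$R_h(G)=\|h^{-2}B_hG\|^2-\|\beta G\|^2.$$

By (2.9), $R_h(F)=O(h)$ along the sequence $h=h_*$.

We extend this bound to all $h\to0$. Every small $h$ is within $O(h^4)$ of a term $h'$ of that sequence. Using the same $\xi$ for both values, (2.2) gives $|V_h-V_{h'}|\le Ch^3(1+|\xi|^3)$. The derivative of $v\mapsto\bar F(e^v\,\cdot)$ has norm $e^{-v/2}\|DF\|$, so $\|B_hF-B_{h'}F\|=O(h^3)$. As $\|B_hF\|=O(h^2)$, we get $R_h(F)=R_{h'}(F)+O(h)=O(h)$.

The parallelogram identity

$$2\eta^2R_h(u)=R_h(F_0+\eta u)+R_h(F_0-\eta u)-2R_h(F_0)$$

now gives $R_h(u)=O(h)$ for every $u\in\mathcal U$. For $h\le1$, the form $R_h$ is continuous on $\mathcal U$, since $\|B_hu\|\le(1+Ee^{-V/2})\|u\|$. By polarization and the uniform boundedness principle, applied in each argument, there is a constant $C$ such that

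$$|R_h(u)|\le Ch\,\|u\|_{C^2}^2,\qquad u\in\mathcal U,\quad h=1,\tfrac12,\tfrac13,\dots \tag{3.1}$$

Fix a nonzero $\chi\in\mathcal U$, and put $u_\lambda(x)=\lambda^{-2}\chi(x)\sin(\lambda x)$. Let $\lambda\to\infty$ with $h$ fixed. The norms $\|u_\lambda\|_{C^2}$ stay bounded, $\|B_hu_\lambda\|\to0$, and

$$\|\beta u_\lambda\|^2\to a=\frac{\sigma^4}{8}\int_1^3x^4\chi(x)^2\,dx>0.$$

Thus (3.1) gives $a\le C'h$, with $C'$ independent of $h$. Letting $h\to0$ yields a contradiction. $\square$

## 4. CONCLUSION AND DISCUSSION

The expansions of [9] follow from applying Lemma 2.1 to $\bar F(xe^v)$, as a number and as an element of $L^2$, and to its integral $\mu e^{-v}$. The two kernels differ in these expansions only through the scale $h$ and the constants $m$, $\sigma^2$ and $\kappa$. Under Assumptions 1 and 3, the argument also shows that the smoothing parameters of [9] are asymptotically optimal for the exact MISE over all $b>0$.

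Section 2.2 does not require a bounded density. It therefore covers the Gamma$(0.6,2)$ law, which is used in the simulations of [9] but does not satisfy the assumptions made there. The method relies on the scale form (2.1), so it does not apply as it stands to kernels such as the gamma kernel of [4].
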